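# Extinction as a Broadcast Channel: The Optimal Speed of Ancestral Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Ancestral Reinforcement Learning (ARL), an agent learns from the actions of its ancestors, and rewards reach it only through selection. We determine how far a better learning rule can accelerate this scheme. On a deterministic chain of horizon $T$ with unit selection strength, tabular ARL with $N$ agents needs $\Omega(T^2/\log N)$ generations, for every learning rate and every subexponential $N$. We construct a rule that also sees only its own lineage and needs $O(T\log^2T)$ generations with a polynomial population. No rule can do better than $\Omega(T)$, however large the population. For $N\le\sqrt T$, the optimum is $\Theta(T^2/N)$. The key idea is that one family can send a bit to all other families by determining which of their members go extinct. Given two reference policies with known, distinct returns, this mechanism lets an ancestral rule simulate any zeroth-order method on any deterministic MDP. The costs of batch size and of precision then add rather than multiply.

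## 1 Introduction

A population of agents can serve Reinforcement Learning (RL) in two ways. Zeroth-Order Optimization (ZOO) evaluates many perturbed policies and merges the results into one update (Salimans et al. 2017). A Genetic Algorithm (GA) keeps the policies separate and lets selection decide among them.

Nakashima and Kobayashi (2024) proposed ARL to combine the two. An agent in ARL imitates its parent. They proved that, in an infinite population, survivorship bias makes this imitation an unbiased gradient step on the population fitness. They also suggested using earlier ancestors and more efficient learning rules, but did not ask how much these changes could gain.

This work answers that question in terms of the number of generations. The obstacle is that each agent has one parent. If a thousand families each discover one good action, then only one of them will be ancestral to the future population, and the other discoveries appear to be lost.

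In this paper, we propose **Broadcast Ancestral Learning** (BAL), which recovers these discoveries. BAL keeps the selection step of ARL unchanged. It uses no crossover, and its agents observe neither rewards nor other agents. We complement it with two lower bounds. For the chain of horizon $T$ at unit selection strength, the numbers of generations are as follows.

| Population | Tabular ARL | Every ancestral rule | Our rules |
|---|---|---|---|
| $2\le N\le\sqrt T$ | $\Omega(T^2/\log N)$ | $\Omega(T^2/N)$ | $O(T^2/N)$ |
| $N=T^{C}$, fixed $C\ge50$ | $\Omega(T^2/\log T)$ | $\Omega(T)$ | $O(T\log^2T)$ |

Thus the exponent of $T$ can be lowered from at least two to one, and no further. We have not optimized the exponent 50, and the optimum for intermediate populations remains open.

### Related Works

Imitation of ancestors was studied by Xue and Leibler (2016) and related to the fitness gradient by Nakashima and Kobayashi (2022).

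Limits on the information gained by selection go back to Kimura (1961) and Worden (1995). Hledík, Barton, and Tkačik (2022) bound the information rate by the population size times a cost of selection. Our Theorem 1 is a short adaptation of these ideas. Our contribution is to show that its bounds can be attained and that ARL falls polynomially short of them.

The rate of asexual adaptation has been bounded for particular mutation models (Yu, Etheridge, and Cuthbertson 2010; Kelly 2013). Our chain has the objective known as OneMax. For it, Lehre and Sudholt (2019) prove that unary unbiased algorithms with $N$ parallel evaluations need $\Omega(T/\log N)$ rounds. Those algorithms read fitness values, and our bound for ARL is larger by a factor of $T$.

The closest constructions come from evolvability (Valiant 2009). Feldman (2008) simulates a statistical query algorithm by selection, one query at a time. Kanade (2011) simulates parallel queries and merges their answers by recombination. We borrow the idea of storing answers in heritable memory. To our knowledge, merging parallel answers through extinction to reach the speed limit of selection is new.

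## 2 Preliminary

This section defines the class of learning rules, its subclass containing ARL, and the test problem.

### Ancestral Rules

We consider a deterministic Markov Decision Process (MDP) with a finite horizon and returns $R\in[0,1]$. Fix a population size $N\ge2$ and a selection strength $\beta\in(0,1]$. Each agent holds a memory, which determines its policy. Generation $u=0,1,\dots$ proceeds as follows.

1. Each agent independently runs one episode and receives fitness $e^{\beta R}$.
2. Each of $N$ children independently chooses a parent with probability proportional to fitness.
3. Each child computes its memory from its parent's memory, states, and actions, using fresh randomness.

An *ancestral rule* specifies Step 3 and the law of the initial memories. It may depend on $u$, $N$, $\beta$, the horizon, and a common random seed drawn in advance. It does not observe rewards, fitness values, or other agents. This is the feedback available in ARL, and the restriction is essential to our lower bounds.

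### Ancestral Reinforcement Learning

In tabular ARL, the memory is the policy. If the parent visited state $t$ once and took action $a_t$ there, the normalized update is

$$\pi'(\cdot\mid t)=(1-\alpha)\,\pi(\cdot\mid t)+\alpha\,\delta_{a_t},\qquad \alpha\in[0,1].\tag{1}$$

More generally, a *martingale rule* has the policy as its memory and satisfies two conditions:

- The distributions $\pi'(\cdot\mid t)$ are drawn independently across states, from kernels depending only on $(u,t,\pi(\cdot\mid t),a_t)$.
- If $a_t\sim\pi(\cdot\mid t)$, then $\pi'(\cdot\mid t)$ has mean $\pi(\cdot\mid t)$.

This class contains (1) with any schedule of learning rates. It also contains a GA that adds independent mean-zero noise to the action probabilities at each state.

### Chain MDP

The agent visits states $1,\dots,T$ in order and chooses $a_t\in\{-1,+1\}$ at state $t$. For an unknown target $\sigma\in\{-1,+1\}^T$, the return is

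$$R(a)=\frac1T\,\#\{t:a_t=\sigma_t\}.$$

A discount factor can be absorbed into the rewards. One correct action adds $s:=\beta/T$ to the log-fitness.

A rule *solves the chain in $n$ generations* if, for every $\sigma$, a uniformly chosen agent of generation $n$ has expected return at least $0.9$. For comparison, a zeroth-order method that reads returns finds $\sigma$ from one batch of $T+1$ evaluations.

## 3 Broadcast Ancestral Learning: Communication through Extinction

Selection can test all $T$ actions simultaneously. Give each agent a heritable label $t$, and arrange that family $t$ survives exactly when $\sigma_t=+1$. After $O(s^{-1}\log N)$ generations, the set of surviving families spells out $\sigma$. However, each family has learned only its own coordinate. We need a way to tell everyone whether a given family, called the *signal*, is still present.

Suppose that all agents know two policies, *high* and *low*, whose log-fitness values differ by a known amount $g\in(0,1]$. Every agent outside the signal guesses Yes or No. The No agents then play low until they are rare but still safe from extinction. Next, the signal plays high while everyone else plays low.

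If the signal is present, it fills the population and pushes the No agents to extinction. If it is absent, nothing happens. Finally, any remaining No agents play high and eliminate the Yes agents. In either case, only the correct guess survives.

In an infinite population, the ratio of Yes to No would not depend on the signal. The procedure works because agents are counted in integers.

**Algorithm 1: Broadcast.** Let $h=\lceil\frac{2}{3g}\log N\rceil$ and $K=e^{gh}$. Each agent outside the signal draws a heritable guess by a fair coin, and keeps its label. The agents follow the schedule below, after which each records its guess as the answer. The last column shows the product of fitness values so far, relative to Yes.

| Phase | Length | High | Low | (No, Yes, signal) |
|---|---|---|---|---|
| 1 | $h$ | Yes, signal | No | $(K^{-1},1,1)$ |
| 2 | $h$ | signal | Yes, No | $(K^{-1},1,K)$ |
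| 3 | $3h$ | Yes, No | signal | $(K^{-1},1,K^{-2})$ |
| 4 | $3h$ | No | Yes, signal | $(K^{2},1,K^{-2})$ |

The procedure nearly preserves the proportions of all other families, so it can be repeated. On the chain, no high and low policies are known initially. BAL builds them from the coordinates already learned.

**Algorithm 2: BAL.** Let $\tau=\lceil\frac{4}{3s}\log N\rceil$.

1. Each agent draws a heritable uniform sign $z$. Its lineage plays $(z,-1,\dots,-1)$ for $\tau$ generations and records $z$ as $\sigma_1$.
2. Each agent draws a uniform label from $\{1,\dots,T\}$. For $\tau$ generations, label 1 plays $(\sigma_1,-1,\dots,-1)$. Label $t\ge2$ plays this sequence with its first action reversed and its $t$-th action set to $+1$.
3. For $t=2,\dots,T$, run Broadcast with label $t$ as the signal. Record $\sigma_t=+1$ for Yes and $\sigma_t=-1$ for No. The high policy takes the first $t-1$ actions correctly, and the low policy takes them incorrectly. Both play $-1$ afterwards, so $g=(t-1)s$.
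4. Play the recorded sequence.

## 4 Theoretical Basis of BAL

We establish the near-optimality of BAL in three steps:

1. We bound the speed of every ancestral rule (Theorem 1).
2. We prove a much stronger bound for ARL (Theorem 2).
3. We attain the first bound for large and for small populations (Theorems 4 and 6).

### Step 1: A speed limit for every rule

**Theorem 1.** If an ancestral rule solves the chain in $n$ generations, then

$$n\ge\max\left\{\frac{T-5}{8\beta},\ \frac{2T^2}{\beta^2N}\right\}.$$

*Proof.* Draw $\sigma$ uniformly. A given agent is chosen as a given child's parent with probability at most $e^\beta/N$. By induction, the law of a random agent's memory in generation $n$ is at most $e^{\beta n}$ times its law without selection.

The latter law does not depend on $\sigma$. Hoeffding's inequality therefore gives $\Pr(R\ge3/4)\le e^{\beta n-T/8}$. Since $\mathbb E R\ge0.9$ forces $\Pr(R\ge3/4)\ge0.6$, the first bound follows.

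For the second bound, we use Assouad's method. Let $\sigma$ and $\sigma'$ differ only at $t$. Given the actions of a generation, the two targets give log-fitness values that differ by $\pm s$. By Hoeffding's lemma, the two laws of one parent choice have KL divergence at most $s^2/2$.

All other conditional laws of memories and actions agree. By the chain rule and Pinsker's inequality, the two runs are within total variation distance $s\sqrt{nN}/2$. Hence the final agent satisfies

$$\Pr\nolimits_\sigma(a_t=\sigma_t)+\Pr\nolimits_{\sigma'}(a_t=\sigma'_t)\le1+s\sqrt{nN}/2.$$

Averaging over $\sigma$ and $t$ gives $0.9\le\frac12+s\sqrt{nN}/4$, which implies the second bound. ∎

### Step 2: ARL needs nearly quadratic time

**Theorem 2.** Let $T\ge32$ and $m=\lfloor T/(32\beta)\rfloor$. Draw $\sigma$ uniformly and independently of the initial policies. For every martingale rule,

$$\Pr(\text{some policy in generation $n$ has expected return}\ge0.85)\le(2N)^{\lceil n/m\rceil+1}e^{-T/640}.$$

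Consequently, there is an absolute constant $c>0$ such that, for large $T$ and $N\le e^{cT}$, solving the chain takes at least $cT^2/(\beta\log N)$ generations.

For a policy, let $q_t=1-\pi(\sigma_t\mid t)$ and $\Phi=\sum_tq_t^2$. The following lemma says that the best value of $\Phi$ improves by only $O(\log N)$ in $m$ generations.

**Lemma 3.** Fix $\sigma$. For a martingale rule and $1\le k\le m$, conditionally on the policies of generation $u$,

$$\mathbb E\sum_{i=1}^Ne^{-\Phi_i(u+k)/32}\le2N\sum_{j=1}^Ne^{-\Phi_j(u)/32}.$$

The reason is that selection within a family needs variation among its policies. Under a martingale rule, producing that variation increases $\Phi$ on average. Over $m$ generations, this increase outweighs what selection gains. The proof is in the Appendix.

*Proof of Theorem 2.* Given an initial policy, the $q_t$ are independent and $\mathbb Eq_t^2\ge1/4$. Since $e^{-y}\le1-0.8y$ on $[0,1/32]$, we have $\mathbb Ee^{-\Phi(0)/32}\le e^{-T/160}$. Iterating Lemma 3 gives

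$$\mathbb E\sum_ie^{-\Phi_i(n)/32}\le(2N)^{\lceil n/m\rceil+1}e^{-T/160}.$$

A policy with expected return at least $0.85$ has $\Phi\le\sum_tq_t\le0.15T$. Markov's inequality yields the stated bound. A rule that solves the chain must make this probability at least $1/3$, which gives the consequence. ∎

### Step 3: The speed limit is attainable

**Theorem 4.** Let $T$ be sufficiently large and $N\ge(T/\beta)^{50}$. BAL ends after $O(\beta^{-1}T\log T\log N)$ generations. For every $\sigma$, with probability $1-O(T^{-3})$, all agents then play $\sigma$.

The proof rests on the correctness of Broadcast. From now on, let $P=N^{1/40}$.

**Proposition 5.** Let $N$ be sufficiently large and $8h\le P$. Suppose that each label present has frequency at least $1/P$, and that some label other than the signal is present. With probability $1-O(P^{-4})$, Broadcast has the following outcome:

1. The signal label is absent at the end.
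2. Every agent's guess correctly states whether the signal was present at the start.
3. All other labels survive, and the ratios of their frequencies change by factors $1+O(P^{-2})$.

The Appendix proves Proposition 5 and Theorem 4. The running time comes from the harmonic sum $\sum_{t=2}^T\frac{\log N}{(t-1)s}$.

For small populations, a simpler rule is optimal. It divides time into blocks and draws a uniform direction $\varepsilon\in\{-1,+1\}^T$ for each block from the common seed. At the start of a block, each agent draws a fair sign $z$, and its lineage plays $z\varepsilon$ throughout the block. The final policy is the coordinatewise majority of these vectors along the ancestry. We call this the *holding rule*. It is the mirrored sampling used in ZOO, with survival in place of the measured difference of returns.

**Theorem 6.** With block length $\min\{N,\lfloor\sqrt T/\beta\rfloor\}$, the holding rule solves the chain in

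$$O\!\left(\frac{T^2}{\beta^2N}+\frac{T^{3/2}}{\beta}\right)$$

generations. By Theorem 1, this is optimal up to a constant factor for $2\le N\le\sqrt T/\beta$.

The proof is in the Appendix, which also extends Broadcast to general deterministic MDPs (Theorem 8).

## 5 Conclusion

With polynomially many agents, tabular ARL needs nearly quadratic time on the chain, whereas the optimal ancestral rule needs nearly linear time. The improvement uses the finiteness of the population: extinction lets a lineage learn from families that are not its ancestors.

Three questions remain. First, we do not know whether $T+T^2/N$ is the optimum, up to logarithms, for all $N$ at $\beta=1$. Second, a factor $\log^2T$ separates our bounds for large polynomial populations. Third, Theorem 2 concerns the tabular update and does not cover other policy parametrizations. The first question matters most for applications, because our analysis of BAL requires an impractically large population.

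## Appendix

### Population dynamics

A *stage* is a period of $\tau$ generations in which the population is divided into heritable classes, and every member of class $j$ has a prescribed log-fitness $\ell_j(u)$. We condition on the start of the stage and discard empty classes. Let $X_j(u)$ be the frequency of class $j$, and put

$$L_j(u)=\sum_{v<u}\ell_j(v),\qquad x_j(u)=\frac{X_j(0)e^{L_j(u)}}{\sum_iX_i(0)e^{L_i(u)}}.$$

Thus $x_j$ is the frequency that an infinite population would have.

Call class $j$ *safe* if $x_j(u)\ge N^{-3/4}$ for all $u\le\tau$, and *doomed* if $x_j(\tau)\le N^{-5/4}$. A stage is *clean* if $\tau\le P$, there are at most $2P$ classes, and each class is safe or doomed.

**Lemma 7.**

(a) For every stage, there are random variables $W_j\ge0$ such that

$$X_j(\tau)=\frac{W_jx_j(\tau)}{\sum_iW_ix_i(\tau)},\qquad\mathbb EW_j=1,\qquad\operatorname{Var}W_j\le\sum_{u=1}^\tau\frac1{Nx_j(u)}.$$

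(b) For large $N$, a clean stage has the following outcome with probability $1-O(P^{-4})$. Every doomed class is extinct, and every safe class has $X_j(\tau)=(1+O(P^{-2}))x_j(\tau)$.

*Proof.* (a) We use the standard unnormalized particle measure (Del Moral 2004). Define

$$Z(u)=\prod_{v<u}\sum_iX_i(v)e^{\ell_i(v)},\qquad M_j(u)=Z(u)X_j(u)e^{-L_j(u)}.$$

Given generation $u$, the next class counts are multinomial with probabilities $M_j(u)e^{L_j(u+1)}/Z(u+1)$. Hence each $M_j$ is a martingale. Distinct multinomial counts are negatively correlated, so $\mathbb E[M_i(u)M_j(u)]\le X_i(0)X_j(0)$ for $i\ne j$.

The conditional variance of $M_j(u+1)$ is

$$\frac1N\sum_{i\ne j}M_i(u)M_j(u)\,e^{L_i(u+1)-L_j(u+1)}.$$

Its expectation is at most $X_j(0)^2/(Nx_j(u+1))$. Take $W_j=M_j(\tau)/X_j(0)$ and sum over $u$.

(b) A safe class has $\operatorname{Var}W_j\le PN^{-1/4}=P^{-9}$. Thus $|W_j-1|\le P^{-2}$ except with probability $P^{-5}$. A doomed class has $W_j\le P^5$ except with probability $P^{-5}$.

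When all these bounds hold, $\sum_iW_ix_i(\tau)=1+O(P^{-2})$. This proves the claim for safe classes. A doomed class then has at most $2P^5N^{-1/4}<1$ members. ∎

We also use a consequence of Chebyshev's inequality. When the agents of a class of frequency at least $1/P$ draw uniform labels from at most $P$ values, all resulting counts are within factors $1\pm P^{-2}$ of their means, except with probability $O(P^{-5})$.

### Proof of Lemma 3

Fix one agent of generation $u$, and count time from that generation. Let $q(0)$ and $\Phi(0)$ be its values of $q$ and $\Phi$. Let $I_v$ indicate that its family is nonempty at time $v$. Let $\mu_v$ be the average over that family, with $\mu_v=0$ if the family is empty.

The family has at most $N$ members. After summing over founders, it therefore suffices to prove

$$\mathbb E\,\mu_k\!\left(e^{-(\Phi-\Phi(0))/32}\right)\le2.\tag{2}$$

For a member of the family, define

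$$y=\sum_t(q_t-q_t(0)),\qquad\xi=\#\{t:a_t\ne\sigma_t\}-\sum_tq_t.$$

Up to a factor common to the family, its fitness is $f=e^{-s(y+\xi)}$. Put $b=sk\le1/32$.

**A lineage without selection.** Let $\mathbb E^0$ denote expectation for a single lineage started from $q(0)$. Under this law, the coordinates $q_t(v)$ are independent martingales in $[0,1]$. Their variances are nondecreasing in $v$. Let $V=\sum_t\operatorname{Var}^0q_t(k)$.

We use two elementary bounds:

$$\mathbb Ee^Y\le e^{\mathbb EY+\mathbb EY^2}\ \text{ if }|Y|\le1,\qquad\mathbb E[e^{r\xi}\mid\text{past and policy}]\le e^{r^2T/8}.\tag{3}$$

Let $v\le k$. Apply the first bound to $-4s\sum_{w<v}(q_t(w)-q_t(0))$ for each $t$, and the second to each generation. Since $sT\le1$, we obtain

$$\mathbb E^0e^{-4s\sum_{w<v}y(w)}\le e^{16b^2V},\qquad\mathbb E^0e^{-4s\sum_{w<v}\xi(w)}\le e^{2b}.$$

By the Cauchy–Schwarz inequality, $F_v=\prod_{w<v}f(w)$ satisfies

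$$\mathbb E^0F_v^2\le e^{8b^2V+b}.\tag{4}$$

**Comparison with the family.** Let $Z_v=\prod_{w<v}\mu_w(f)$. Condition on generation $v$, including its actions, and on which children choose a parent in the family. Those children choose within the family with probabilities proportional to $f$. By induction on $v$, every nonnegative function $\varphi$ of the policy satisfies

$$\mathbb E[Z_v\mu_v(\varphi)]\le\mathbb E^0[F_v\varphi(q(v))].$$

The inequality accounts for possible extinction.

Let $G=\max_{0\le v\le k}\mathbb E[I_v/Z_v]$, where the ratio is zero after extinction. We have $1\le G<\infty$. Apply Cauchy–Schwarz twice, and use $\mu_v(\varphi)^2\le\mu_v(\varphi^2)$ and (4). This gives

$$\mathbb E\mu_v(\varphi)\le G^{1/2}\left(\mathbb E^0[F_v\varphi^2]\right)^{1/2}\le G^{1/2}e^{2b^2V+b/4}\left(\mathbb E^0\varphi(q(v))^4\right)^{1/4}.\tag{5}$$

**Bounding $G$.** Jensen's inequality gives $1/\mu_w(f)\le e^{s\mu_w(y)+s\mu_w(\xi)}$ while the family is alive. Thus, for $1\le v\le k$,

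$$\mathbb E\frac{I_v}{Z_v}\le\left(\mathbb E\,I_ve^{2s\sum_{w<v}\mu_w(y)}\right)^{1/2}\left(\mathbb E\,e^{2s\sum_{w<v}\mu_w(\xi)}\right)^{1/2}.$$

By Jensen's inequality and (3), the second factor is at most $e^{b/4}$. For the first factor, convexity gives

$$I_ve^{2s\sum_{w<v}\mu_w(y)}\le\frac1v\sum_{w<v}\mu_w(e^{2svy}).$$

By (3), $\mathbb E^0e^{8svy(w)}\le e^{64b^2V}$. Hence (5) bounds the expectation of the right side by $G^{1/2}e^{18b^2V+b/4}$. It follows that $G\le G^{1/4}e^{9b^2V+3b/8}$, that is,

$$G\le e^{12b^2V+b/2}.\tag{6}$$

**Completing the proof.** Take $\varphi=e^{-(\Phi-\Phi(0))/32}$. Then $\varphi(q(k))^4=\prod_te^{Y_t}$, where $Y_t=-(q_t(k)^2-q_t(0)^2)/8$. We have

$$\mathbb E^0Y_t=-\tfrac18\operatorname{Var}^0q_t(k),\qquad\mathbb E^0Y_t^2\le\tfrac1{16}\operatorname{Var}^0q_t(k).$$

So (3) gives $\mathbb E^0\varphi(q(k))^4\le e^{-V/16}$. Combining this with (5) and (6),

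$$\mathbb E\mu_k(\varphi)\le\exp\left(8b^2V-\frac V{64}+\frac b2\right)\le2,$$

because $8b^2\le1/128$. This proves (2). ∎

### Proof of Proposition 5

We have $N^{2/3}\le K\le eN^{2/3}$. For large $N$, it follows that

$$\frac1{4PK}\ge N^{-3/4},\qquad\frac{4P}{K^2}\le N^{-5/4}.$$

The classes are the signal and the pairs (label, guess). With probability $1-O(P^{-4})$, the coin tosses halve every other label up to a factor $1\pm P^{-2}$. Each class then has frequency at least $1/(3P)$.

**The signal is absent.** Treat all four phases as one stage. Each No class has $x_j(u)\ge1/(3PK)$ throughout, so it is safe. Each Yes class ends with $x_j\le3P/K^2$, so it is doomed. By Lemma 7(b), exactly the No classes survive.

**The signal is present.** Treat Phases 1 and 2 as one stage. The signal has $x_j(u)\ge1/P$, and each Yes class has $x_j(u)\ge1/(3PK)$. Each No class ends with $x_j\le P/K^2$. The stage is clean, so the No classes die out and each Yes class retains frequency at least $1/(4PK)$.

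Treat Phases 3 and 4 as a second stage. The values $x_j$ of the Yes classes never decrease, so these classes are safe. The signal ends with $x_j\le4PK\cdot K^{-3}$, so it is doomed. Exactly the Yes classes survive.

In both cases, the surviving classes had equal fitness in every generation. Lemma 7(b) therefore gives the assertion about frequency ratios. ∎

### Proof of Theorem 4

The assumption on $N$ gives $T\le1/s\le N^{1/50}$. For large $T$, we therefore have $3T\le P$, $\tau\le P$, and $8h\le P$ in every call of Broadcast.

In Step 1, the correct sign has an advantage of $s$ per generation, and $e^{-s\tau}\le N^{-4/3}$. The correct class is safe and the other class is doomed. Thus every agent records $\sigma_1$ correctly.

In Step 2, the log-fitness of label $t\ge2$ relative to label 1 is $s(\sigma_t-1)$. Labels with $\sigma_t=-1$ are doomed. All other labels are safe and end with frequency at least $1/(2T)$.

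In Step 3, each successful call multiplies every remaining frequency by at least $1-O(P^{-2})$. These frequencies therefore stay above $1/(3T)\ge1/P$, and label 1 is always present. By induction, Proposition 5 applies to every call, and all agents record every $\sigma_t$ correctly.

The total failure probability is $O(TP^{-4})=O(T^{-3})$. The number of generations is

$$2\tau+\sum_{t=2}^T8\left\lceil\frac{2\log N}{3(t-1)s}\right\rceil=O(s^{-1}\log T\log N).\qquad∎$$

### Proof of Theorem 6

Let $k$ be the block length, so that $k\le N$ and $sk\sqrt T\le1$. Fix a block and its direction, and put $H=\langle\varepsilon,\sigma\rangle$. The two signs differ in log-fitness by $\ell=s|H|$. Suppose that $H\ne0$, and let $X_v$ be the frequency of the fitter sign.

Given $X_v=x$, the variable $NX_{v+1}$ is binomial with parameter $p=x/(x+(1-x)e^{-\ell})$. This parameter satisfies

$$p-x\ge(1-e^{-\ell})x(1-x),\qquad p(1-p)\ge e^{-\ell}x(1-x).$$

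The second inequality gives $\mathbb E[X_v(1-X_v)]\ge\frac14(1-1/N)^{v+1}e^{-\ell v}$. For $v<k$, this is at least $e^{-\ell v}/16$. Summing the first inequality over $v<k$ yields

$$\mathbb EX_k-\tfrac12\ge\tfrac1{16}(1-e^{-\ell k}).$$

Hence the sign $z$ of an agent at the end of the block satisfies

$$\mathbb E[zH]\ge\tfrac18\,\mathbb E\big[|H|(1-e^{-sk|H|})\big]\ge c\,skT$$

for an absolute constant $c>0$. The last step uses $sk\sqrt T\le1$ and the Paley–Zygmund bound $\Pr(|H|\ge\sqrt T/2)\ge3/16$. By symmetry among coordinates, $\mathbb E[z\varepsilon_t\sigma_t]\ge c\,sk$ for every $t$.

The signs, directions, and parent indices of different blocks are independent, because fitness does not depend on earlier blocks. Conditioning on all later blocks fixes the index of the final agent's ancestor at the end of a given block. The vector recorded at that index has the same law for every index. Thus the vectors $z\varepsilon$ along the ancestry are independent and identically distributed.

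By Hoeffding's inequality, $O((sk)^{-2})$ blocks make each majority correct with probability at least $0.9$. The total time is $O(1/(s^2k))$, as claimed. ∎

### Extension to General MDP

Consider any deterministic MDP with returns in $[0,1]$. Assume that two deterministic policies have known returns $r_0<r_1$. They serve as low and high, with $g=\beta(r_1-r_0)$. In this subsection, constants may depend on $\beta$, $r_0$, and $r_1$.

A *zeroth-order method* submits $\rho$ adaptive batches of deterministic policies, containing $Q$ policies in total. It receives each return with error at most $\eta<1/2$. Its randomness is supplied by the common seed.

**Theorem 8.** There is a constant $C$ such that, for $N\ge C(Q/\eta)^C$, an ancestral rule simulates any such method in

$$O\big((Q\log(1/\eta)+\rho/\eta)\log N\big)$$

generations. With probability at least $0.99$, all agents then hold the same complete run of the method, with every answer accurate to $\eta$.

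Up to logarithms, one ZOO iteration with $Q$ perturbations thus costs $Q+1/\eta$ generations. Letting selection resolve the perturbations one at a time costs $Q/\eta$.

With arbitrary returns, a family need not be clearly present or clearly absent. We therefore first show how to read a frequency. The geometric subsampling follows probabilistic counting (Flajolet and Martin 1985).

**Lemma 9.** Let $D=N^\delta$, where $\delta>0$ is a sufficiently small constant, and let $N$ be large. Suppose that each label present has frequency at least $2/P$, and let $X$ be the frequency of one of them. There is a procedure of $O(\log N)$ generations with the following outcome, with probability $1-O(1/D)$. All agents obtain the same number $\hat X$ with $D^{-1}<X/\hat X<D^2$, and each frequency changes by a factor $1+O(P^{-2})$.

*Proof.* We first amplify a small signal into one that Broadcast can read.

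**Leaving the range of small counts.** Suppose that a signal starts with $C_0\le D^3$ agents and plays high while the others play low. Let $C_u$ be its count. Given $C_u=c$ with $1\le c\le N/2$, the next count $C'$ is binomial with mean $\mu\in[\nu c,e^gc]$, where $\nu=2e^g/(1+e^g)>1$.

For $j\ge1$, we have $\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}$. Taking binomial expectations gives

$$\mathbb E[\mathbf 1_{C'>0}/C']\le\mu^{-1}+3\mu^{-2}.$$

There are therefore constants $c_0$ and $\kappa_0<1$ such that this expectation is at most $\kappa_0/c$ for $c\ge c_0$. For $c<c_0$, we have $\Pr(C'=0)\ge p_0$ for a constant $p_0>0$.

Choose $\gamma\in(0,1)$ with $(1-p_0)c_0^\gamma<1$. Define $U(c)=c^{-\gamma}$ for $c\ge1$ and $U(0)=0$. Jensen's inequality for $c\ge c_0$, and the extinction bound for $c<c_0$, give $\mathbb EU(C')\le\kappa U(c)$ for a constant $\kappa\in(0,1)$.

Put $A=2/\log(1/\kappa)$ and $u_0=\lceil A\log D\rceil$. Choose $\delta$ so that $D^{A+22}\le P$. Then

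$$\Pr\Big(0<C_{u_0}<D,\ \max_{u\le u_0}C_u\le N/2\Big)\le D^\gamma\kappa^{u_0}\le1/D.$$

Also, $e^{-gu}C_u$ is a nonnegative supermartingale. By the maximal inequality, $\max_{u\le u_0}C_u\le D^{A+5}\le N/2$ except with probability $1/D$. Thus, except with probability $2/D$,

$$C_{u_0}=0\quad\text{or}\quad D\le C_{u_0}\le D^{A+5}.$$

If $C_0\ge D/4$, then Lemma 7(a) gives $\operatorname{Var}W=O(1/D)$ for the signal, because $Nx(u)\ge C_0e^{gu}/2$. In this case, extinction has probability $O(1/D)$.

**Growing to a readable frequency.** Continue for $u_1$ generations, where $N/D^{A+6}\le e^{gu_1}\le eN/D^{A+6}$. If $C_{u_0}\ge D$, the same estimate gives $\operatorname{Var}W=O(1/D)$. With probability $1-O(1/D)$, the signal then has frequency between $D^{-A-6}\ge1/P$ and $O(1/D)$.

Throughout both periods, the other labels have $x_j\ge1/P$. By Lemma 7(a), their ratios change by factors $1+O(P^{-2})$, except with probability $O(P^{-4})$.

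Proposition 5 now applies. All agents obtain the same answer, and the signal is removed. With probability $1-O(1/D)$, the answer is No if $C_0=0$ and Yes if $C_0\ge D/4$.

**Reading $X$.** For $l=0,1,\dots$, let each agent with the chosen label become a signal with probability $D^l/N$. Run the procedure above, and stop at the first Yes.

At each level, the following statements hold except with probability $O(1/D)$:

- If $XD^l\le1/D$, then $C_0=0$.
- If $XD^l\ge D$, then $C_0\ge D/4$.
- If $XD^l<D^2$, then $C_0\le D^3$.

By induction, every level reached has $XD^l<D^2$, and the stopping level has $XD^l>1/D$. Since $X\ge2/P$, there are $O(1)$ levels. Converting at most $D^3$ agents changes a frequency by a factor $1+O(P^{-2})$. The output $\hat X=D^{-l}$ therefore has the required properties. ∎

*Proof of Theorem 8.* Choose $C$ so that $D$ is large and $Q/\eta\le D^{1/4}$. Consider a batch $\pi_1,\dots,\pi_k$ with returns $R_i$. Suppose that all agents hold the same estimates $\hat R_i\in[0,1]$ with errors at most $w$, where $w>\eta$. Initially, $\hat R_i=w=1/2$. We show how to halve $w$.

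Add the low policy as $\pi_0$, with $\hat R_0=R_0=r_0$. Each agent draws a fresh uniform label from $\{0,\dots,k\}$. Run $B=\lceil10\log D/(\beta w)\rceil$ blocks, each of length $1+\lceil1/(r_1-r_0)\rceil$.

Label $i$ plays $\pi_i$ in the first generation of each block. In the remaining generations it plays high or low, so that the number of these low plays in the first $j$ blocks is $\lfloor j\hat R_i/(r_1-r_0)\rfloor$. Up to a term common to all labels, its cumulative log-fitness during block $j$ is

$$\beta j(R_i-\hat R_i)+O(1).$$

This has absolute value at most $10\log D+O(1)$. Thus $x_i(u)\ge2D^{-21}$ for all labels, and the stage is clean. At its end, with probability $1-O(P^{-4})$,

$$\log(X_i/X_0)=\beta B(R_i-\hat R_i)+O(1).$$

Read the $k+1$ frequencies in turn by Lemma 9. Together, these readings change each frequency by a factor $1+o(1)$, so the hypothesis of the lemma continues to hold. The new estimates

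$$\hat R_i+\frac{\log(\hat X_i/\hat X_0)}{\beta B},$$

clipped to $[0,1]$, have errors at most $(3\log D+O(1))/(\beta B)\le w/2$.

This refinement takes $O((k+1/w)\log N)$ generations. Summing over the $O(\log(1/\eta))$ values of $w$ and over the batches gives the stated time. The total failure probability is $O(Q\log(1/\eta)/D)=O(D^{-3/4})$, which is below $0.01$ for large $C$. ∎
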